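# Uniqueness and Forward Non-Oscillation of Nonsmooth Inertial Dynamics for Convex Functions Definable in an Arbitrary O-minimal Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study in finite dimension the inclusion $\ddot x+(\alpha/t)\dot x+\partial f(x)\ni h(t,x,\dot x)$, which models Nesterov's method without regularization. The function $f$ is proper, convex and lower semicontinuous, and its domain has nonempty interior. The force $h$ is continuous, and Lipschitz in the state. Both are definable on bounded sets in some o-minimal structure. No analyticity or polynomial boundedness is assumed, so relative entropy and the exponential cone are allowed.

Under Moreau's impact law, each admissible initial state yields exactly one global solution. Immediately after every instant, this solution either stays in or stays out of any given definable set. If $f$ is finite, it enters and leaves such a set only finitely often on bounded time intervals. The same finiteness holds for definable Lipschitz differential equations, hence for the graph dynamics of Maingé and Weng-Law with definable data. For finite $f$, $h=0$ and $\alpha>1$, the solution starting from rest at time zero is a singular limit of those dynamics and the small-step limit of FISTA.

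**Keywords** Nonsmooth minimization · Damped inertial dynamics · Differential inclusions · O-minimal structures · Hardy fields · Minty representation

**Mathematics Subject Classification** 34A60 · 03C64 · 37N40 · 70F35 · 90C25

## 1 Introduction

Let $\mathcal H=\mathbb R^n$ carry its Euclidean structure, and let $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous (l.s.c.). Fast continuous methods for minimizing $f$ are usually made well posed by smoothing $f$ or by adding derivatives of subgradients. This paper shows that neither device is needed when $f$ is tame, in the general o-minimal sense of the word.

**Notations** We put $\Omega=\overline{\operatorname{dom}f}$ and write $T_\Omega$, $N_\Omega$ for its tangent and normal cones. The letters $c,C$ denote positive real constants that may change from line to line.

### 1.1 A Second-Order Differential Inclusion

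Our object is

$$\ddot x(t)+\frac\alpha t\dot x(t)+\partial f(x(t))\ni h(t,x(t),\dot x(t)),\qquad x(t_0)=x_0,\quad \dot x(t_0^+)=v_0. \tag{1.1}$$

For smooth $f$ and $h=0$, this is the model of Su, Boyd and Candès [24]. For nonsmooth $f$ the force is discontinuous, and impacts may occur on the boundary of $\Omega$.

### 1.2 Dynamics Inside the Graph

Maingé and Weng-Law [17] replace (1.1) with

$$\xi\in\partial f(x),\qquad (x+\sigma\xi)^{\boldsymbol\cdot}+\theta(y-x)+\omega\sigma\xi=0,\qquad \dot y+\kappa(y-x)=0, \tag{1.2}$$

where $\kappa>0$ and $\theta,\omega,\sigma$ are positive $C^1$ functions of time. In the variables $(x+\sigma\xi,y)$, Minty's representation makes (1.2) a Lipschitz equation. Its second-order form contains the extra acceleration $(\sigma\xi)^{\boldsymbol{\cdot\cdot}}$.

Two questions follow. Is the motion still determined when this extra term disappears? Does a trajectory pass only finitely often from one piece of the graph of $\partial f$ to another?

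### 1.3 Connection with the State-of-the-Art

#### 1.3.1 Well-Posedness

Energy-conserving solutions of second-order subdifferential inclusions were constructed by Schatzman [22], and for damped models in [1, 3, 16]. Uniqueness is generally obtained by passing to a Moreau envelope [4, 7, 15] or to (1.2). It can fail for the original inclusion, even on a half-line with a $C^\infty$ force [8, 22].

The closest positive result is Ballard's theorem [5]. It gives existence and uniqueness for analytic mechanical systems with independent analytic unilateral constraints, by comparing every motion with a power series solution. Ballard allows nonconvex constraints and variable mass matrices, which we do not.

Power series do not describe our setting. Definable functions can be flat, like $e^{-1/t}$, or tend to zero more slowly than every power, like $1/\log t$. Both behaviors occur on the boundary of the exponential cone.

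#### 1.3.2 Oscillation

Sussmann [25] bounded the number of switchings for certain piecewise analytic vector fields. Solutions of scalar first-order equations can be adjoined to Hardy fields [21], and even to o-minimal structures [23]. For systems, there are results on particular analytic equations [20], and a general theory of algebraic differential equations in Hardy fields [2]. We need solutions of nonsmooth second-order systems that do not oscillate with respect to any set of a prescribed o-minimal structure. These works do not supply them.

### 1.4 Overview of the Main Results

- Under the assumptions below and Moreau's impact law, (1.1) has a unique global solution, and it does not oscillate to the right of any instant (Theorem 5.1).
- For finite $f$, the solution meets each definable set in finitely many points and intervals on any bounded time interval. So do the solutions of definable Lipschitz equations, and those of (1.2) with definable data, even when $f$ is not finite (Theorem 5.2).
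- For finite $f$, $h=0$ and $\alpha>1$, the solution starting from rest at $t_0=0$ is a singular limit of (1.2) and the limit of FISTA (Theorem 5.3).

As in [17], we work with curves in the graph of $\partial f$. Minty's theorem improves any non-oscillating approximate solution. If this process never reached a solution, it would produce a nest of balls with empty intersection. We rule this out by solving a differential equation on a definable manifold of least dimension that meets the nest. The pattern follows the use of pseudo-Cauchy sequences in [2, 13].

Uniqueness rests on a relative energy of the type used in [24], corrected by the motion of the John ellipsoids of its level sets. The selection argument that controls this correction is in the spirit of [14].

**Main assumptions** We fix an o-minimal expansion $\mathcal R$ of the real field [10]. "Definable" means definable in $\mathcal R$ with parameters. By [23], we may assume that $\exp$ is definable.

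**(CF)** $f$ is proper, convex and l.s.c., $\Omega$ has nonempty interior, and the restriction of $f$ to each ball is definable.

**(CH)** $h:[t_0,\infty)\times\mathcal H^2\to\mathcal H$ is continuous and definable on each ball. It is Lipschitz in its last two arguments, uniformly for bounded $t$.

**(CD)** $\alpha\ge0$, $t_0\ge0$, $x_0\in\operatorname{dom}f$ and $v_0\in T_\Omega(x_0)$. If $t_0=0<\alpha$, then $v_0=0$ and $\partial f(x_0)\ne\emptyset$.

Data satisfying (CD) are called *admissible*. The structure $\mathbb R_{\mathrm{an},\exp}$ of [11] already covers entropies, Kullback–Leibler divergences, all $\ell^p$ norms, and semidefinite and exponential cone constraints.

### 1.5 Organization of the Paper

Section 2 defines solutions and recalls Hardy fields. Section 3 constructs a non-oscillating local solution, and Section 4 proves its uniqueness. Section 5 contains the global theorems. Two auxiliary proofs are in the Appendix.

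## 2 Solutions and Hardy Fields

### 2.1 Notion of Solution

Fix a restitution coefficient $e\in[0,1]$.

**Definition 2.1** A solution of (1.1) on $[t_0,t_1)$ is a locally Lipschitz curve $x$ in $\operatorname{dom}f$ whose right derivative $v$ is right-continuous and locally of bounded variation. We require $x(t_0)=x_0$, $v(t_0)=v_0$ and, on $(t_0,t_1)$,

$$dv+\Big(\frac\alpha t v+\xi-h(t,x,v)\Big)dt+\mathbf n\,d\mu=0, \tag{2.1a}$$

$$v(t)=v(t^-)-(1+e)\operatorname{proj}_{N_\Omega(x(t))}v(t^-). \tag{2.1b}$$

Here $\xi\in L^1_{\rm loc}[t_0,t_1)$ satisfies $\xi(t)\in\partial f(x(t))$ a.e. The measure $\mu$ is a nonnegative singular Radon measure on $[t_0,t_1)$, and $\mathbf n(t)\in N_\Omega(x(t))$ is a unit vector $\mu$-a.e.

Condition (2.1b) is Moreau's law [18]. When $f$ is finite, $\mu=0$ and (1.1) simply holds almost everywhere.

**Lemma 2.1** *Along a solution, $f(x)$ is locally absolutely continuous, with derivative $\langle\xi,v\rangle$. With $\bar v(t)=(v(t)+v(t^-))/2$, we have*

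$$\langle\mathbf n,\bar v\rangle\ge0\quad\mu\text{-a.e.},\qquad d\big(\tfrac12|v|^2+f(x)\big)\le\langle h,v\rangle\,dt. \tag{2.2}$$

*Proof* As in [9, Lemma 3.3], the Moreau envelopes satisfy $|\nabla f_\lambda(x)|\le|\xi|$. Letting $\lambda\to0$ bounds the increments of $f(x)$ by those of $\int|\xi||v|$. The subgradient inequality identifies the derivative.

At a continuity point of $v$, both $\pm v$ are tangent to $\Omega$, so $\langle\mathbf n,v\rangle=0$. At a jump, (2.1b) gives $|v(t)|\le|v(t^-)|$, hence $\langle\mathbf n,\bar v\rangle\ge0$. Finally, use $d|v|^2=2\langle\bar v,dv\rangle$. □

### 2.2 Reminders on Hardy Fields

A *Hardy field over $\mathcal R$* is a set of germs at $0^+$ of $C^1$ functions that contains $t$ and is closed under differentiation and under all definable maps $\mathbb R^j\to\mathbb R$. Applying this to indicator functions shows that a tuple of its elements is eventually inside or eventually outside each definable set. The germs of definable functions form such a field. By Zorn's lemma, we fix a **maximal** one, $K$.

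By definable choice, a first-order statement with parameters in $K$ holds in $K$ if and only if it holds in $\mathbb R$ for all small $t$ (see [11, §5]). We call this *transfer*. In particular, cell decomposition, the mean value theorem for definable functions, the spectral theorem and Minty's theorem hold in $K$.

A $K$-definable function of $y\in K^d$ has the form $\phi(t,y)=\Phi(p(t),y)$, with $\Phi$ definable and $p$ a tuple in $K$. We may choose $p$ lying in no definable set with empty interior. Cell decomposition of $\Phi$ then shows that $\phi$ is jointly $C^3$ in $(t,y)$ outside a $K$-definable set of dimension less than $d$. We call $\phi$ *regular* there. Its partial derivatives, including $\phi_t$, are $K$-definable.

For germs, we write $a\preceq b$ for $a=O(b)$, $a\prec b$ for $a=o(b)$, and $a\sim b$ for $a/b\to1$. We put $b^\dagger=\dot b/b$. Every element of $K$ is eventually monotone. For $0<b\prec1$, we have $b^\dagger>0$ and:

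**(H1)** If $a/b\to\lambda\in\mathbb R$, then $\dot a/\dot b\to\lambda$.

**(H2)** If $a\preceq1$, then $\dot a\prec b^\dagger$. If $a$ is only bounded above, then $\dot a\ge-o(b^\dagger)$.

The first fact is l'Hôpital's rule. The second holds because the derivative of a bounded germ is integrable at $0$ and $b^\dagger$ is not, while a germ tending to $-\infty$ is increasing.

**Lemma 2.2** *Let $y$ be a germ solving $\dot y=X(t,y)$ within a $K$-definable subset of $K^d$ on which the $K$-definable map $X$ is regular. Then $y\in K^d$ in each of the following cases:*

**(i1)** *$y$ eventually avoids every $K$-definable set of dimension less than $d$;*

**(i2)** *$d=1$.*

*Proof* In case (i1), the germs $\phi(t,y(t))$ with $\phi$ $K$-definable are $C^1$, and their derivatives have the same form. They form a Hardy field containing $K$, so maximality applies.

For (i2) we use the classical argument of [21]. Suppose that $y=a$ at arbitrarily small times, for some $a\in K$. If $\dot a-X(t,a)\neq0$, it has constant sign. Then $y-a$ crosses zero in only one direction, and so at most once, a contradiction. Thus $a$ solves the equation, and $y=a$ by the Cauchy–Lipschitz theorem. If there is no such $a$, use (i1). □

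In particular, $K$ contains the primitives of its elements.

### 2.3 The Local Problem

Sections 3 and 4 concern small times, and we take $t_0=0$. A positive initial time is reduced to this case by a translation, the damping being absorbed into $h$.

We add to $f$ the indicator of a ball centered at $x_0$, and compose $h$ with the projection onto a ball centered at $(x_0,v_0)$. Thus $f$ and $h$ may be assumed definable.

## 3 Existence of a Non-Oscillating Solution

**Proposition 3.1** *There is a pair $(z,\zeta)\in K^{2n}$ such that $x=z$, $\xi=\zeta$, $\mu=0$ solves (1.1) near $0$.*

### 3.1 Approximate Solutions

Set $\mathcal Ly=\ddot y+\frac\alpha t\dot y=t^{-\alpha}(t^\alpha\dot y)^{\boldsymbol\cdot}$. For $R\in K$ with $0<R\prec t$, (H1) and (H2) give $\mathcal LR>0$ and $R\preceq\dot R\prec\mathcal LR$. They also give, for $y\in K^n$,

$$y/R\to u\in\mathbb R^n\quad\Longrightarrow\quad \dot y/\dot R\to u\ \text{ and }\ \mathcal Ly/\mathcal LR\to u. \tag{3.1}$$

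An *approximate solution* is a pair $(z,\zeta)\in K^{2n}$ with $\zeta\in\partial f(z)$ and $z=x_0+tv_0+o(t)$, such that $\zeta$ and the *residual*

$$r=\mathcal Lz+\zeta-h(t,z,\dot z)$$

are integrable at $0$.

**Lemma 3.1** *There exists an approximate solution.*

*Proof* See Appendix A.1. □

If $r=0$, the pair satisfies Proposition 3.1, since the components of $\dot z$ are monotone and bounded. **For the rest of this section we suppose that no residual vanishes**, and derive a contradiction.

The *scale* of an approximate solution is the element $R\prec t$ given by $\dot R=t^{-\alpha}\int_0^ts^\alpha|r|\,ds$ and $R(0^+)=0$. Thus $\mathcal LR=|r|$.

**Lemma 3.2** *Let $(z,\zeta)$ have residual $r$ and scale $R$.*

**(i1)** *If $(z',\zeta')$ has residual $r'\preceq r$, then $z'-z\preceq R$, $\dot z'-\dot z\preceq\dot R$ and $\zeta'-\zeta\preceq r$.*

**(i2)** *Some approximate solution has residual $r'\prec r$.*

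*Proof* (i1) Put $y=z'-z$ and $\eta=\zeta'-\zeta$. Then
$$\mathcal Ly+\eta=r'-r+O(|y|+|\dot y|).$$
If $y\ne0$, multiply by $y/|y|$. Monotonicity of $\partial f$ and (3.1), applied with $|y|$ in place of $R$, give $\mathcal L|y|\preceq r$. Integration gives $y\preceq R$. The other bounds follow from (3.1) and the equation.

(i2) Minty's theorem provides $(z+y,\zeta+\eta)$ in the graph with
$$\frac{|r|}{R}\,y+\eta=-r.$$
Monotonicity gives $|y|\le R$ and $|\eta|\le|r|$. By (3.1), the new residual is $\mathcal Ly-\frac{|r|}Ry+O(\dot R)\prec r$. □

### 3.2 A Nest of Balls

Fix an approximate solution $(z_0,\zeta_0)$, with residual $r_0$ and scale $R$, and put $k=t^\alpha\dot R$. If possible, choose it so that every residual satisfies $r\succeq kr_0$. Define
$$D=\frac1{k^\dagger}\frac d{dt},\qquad m=\frac{k^\dagger R}{\dot R}.$$
By (H2), $D$ maps bounded elements to infinitesimals. Since $R/\dot R\preceq t$, (H1) shows that
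$$0<m=1-(R/\dot R)^{\boldsymbol\cdot}+\frac{\alpha R}{t\dot R}\preceq1.$$

The *radii* are the elements $\rho=|r|/|r_0|$, where $r\prec r_0$ is a residual. They are increasing functions of $t$. We claim that

$$\text{for every radius }\rho\text{ there is a radius }\rho'\text{ with }\rho'+D\rho'\prec\rho. \tag{3.2}$$

If the special choice of $(z_0,\zeta_0)$ was possible, every radius satisfies $\rho'\succeq k$. Then (H2), applied to $\log(k/\rho')$, gives $D\rho'\preceq\rho'$, and Lemma 3.2(i2) proves (3.2).

Otherwise, take an approximate solution of radius $\rho$. Its own quantity $k$ is at most $\rho k\le\rho$, so there is a radius $\rho'\prec\rho^2$. Then $D\rho'\prec\rho$ by (H1).

We describe a triple $(x,v,\xi)$ by
$$p=(Y,W,H)=\Big(\frac{x-z_0}R,\ \frac{v-\dot z_0}{\dot R},\ \frac{\xi-\zeta_0}{|r_0|}\Big).$$
Let $G\subset K^{3n}$ be the closed $K$-definable set, of dimension $2n$, where $\xi\in\partial f(x)$. Direct computation gives

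$$\operatorname{Res}(p):=\Big(\frac{\dot x-v}{\dot R},\ \frac{\dot v+\frac\alpha tv+\xi-h}{|r_0|}\Big)=\pi Dp+N(p), \tag{3.3}$$

where
$$\pi p=(mY,W),\qquad N(p)=\big(Y-W,\ W+H+N_0(Y,W)\big).$$
The map $N_0$ is $K$-definable, with an infinitesimal Lipschitz constant.

An approximate solution of radius $\rho$ defines a point $p_\rho\in G$, by taking $v=\dot z$. Its scale and the derivative of its scale are at most $\rho R$ and $\rho\dot R$. By Lemma 3.2(i1), the convex *balls*
$$B_\rho=\{p\in K^{3n}:\ p-p_\rho\preceq\rho\}$$
depend only on $\rho$, are nested, and consist of bounded points. By (H1),

$$\operatorname{Res}(p)\preceq\rho+D\rho\qquad(p\in B_\rho). \tag{3.4}$$

**No point of $G$ lies in all the balls.** For such a point, (3.2) and (3.4) make $\operatorname{Res}(p)$ smaller than every radius. Replacing $v$ with $\dot x$ therefore keeps the point in all the balls. We would obtain an approximate solution whose radius is smaller than every radius.

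### 3.3 A Manifold of Least Dimension

Let $d$ be the least dimension of a $K$-definable subset of $G$ that meets every ball. We have just shown that $d\ge1$.

**Lemma 3.3** *There are a projection onto $d$ of the coordinates, mapping $B_\rho$ onto $B'_\rho$, and a $K$-definable section $P$ of this projection with the following properties.*

**(i1)** *For small $\rho$, the map $P$ is $C^1$ on $B'_\rho$, its derivative $P_a$ is bounded by a real constant, and $P(B'_\rho)\subset G\cap B_\rho$.*

**(i2)** *Every $K$-definable subset of $K^d$ of dimension less than $d$ misses some $B'_\rho$.*

*Proof* Start with a set of dimension $d$ meeting every ball. At each smooth point, choose a largest Plücker coordinate of the tangent space. Cell decomposition splits the set into lower-dimensional pieces and finitely many $C^1$ graphs over open subsets of coordinate $d$-planes, with derivatives bounded by a real constant. One of these graphs, $V=P(\mathcal O)$, meets every ball.

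Suppose that $B'_\rho\not\subset\mathcal O$. Start from the projection of a point of $V\cap B_\rho$, and follow a segment in $B'_\rho$ until it first leaves $\mathcal O$. The derivative bound gives a limit point in $(\overline V\setminus V)\cap B_\rho$. But $\overline V\setminus V\subset G$ has dimension less than $d$, so this is impossible for small $\rho$.

Now (i1) follows from the mean value theorem, and (i2) from the minimality of $d$. □

In this section, a property of $a\in K^d$ holds *ultimately* if it holds on some $B'_\rho$. Applying (i2) to boundaries shows that each $K$-definable property is ultimately true or ultimately false. Each $K$-definable function is ultimately regular.

A quantity depending on $a$ is *negligible* if, for every radius $\rho$, its norm is ultimately at most $\rho$. For example, $\operatorname{Res}(P(a))$ is negligible.

A positive constant $\epsilon\in K$ is *moderate* if for every radius $\rho$ there is a radius $\rho'\preceq\epsilon\rho$. Positive reals are moderate, and so are products of moderate constants.

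**Lemma 3.4** *Let $\phi$ be $K$-definable.*

**(j1)** *If ultimately $\phi\preceq M$, where $M\in K$, then $\nabla\phi\preceq M/\rho$ on $B'_\rho$ for all small $\rho$. If $1/M$ and $\epsilon$ are moderate, the oscillation of $\phi$ on some ball is at most $\epsilon$.*

**(j2)** *If $\phi$ is negligible and $\epsilon$ is moderate, then ultimately $|\nabla\phi|\le\epsilon$.*

**(j3)** *Suppose that ultimately $0\le\phi\preceq1$. Then either $\rho\phi$ is negligible for some radius $\rho$, or ultimately $\phi\ge s_0$ for some moderate $s_0\le1$.*

*Proof* We may take $\phi$ scalar.

(j1) On a small ball, each $\partial_i^2\phi$ has constant sign. So $\partial_i\phi(a)$ lies between the difference quotients with steps $\pm\rho$. For the oscillation, pass to a ball of radius $\rho'\prec\epsilon\rho/M$.

(j2) Otherwise, on a small ball $B'_\rho$, the function $\phi$ has constant sign and some $\partial_i\phi$ has constant sign and modulus at least $\epsilon/d$. Moving a distance $\rho$ in the direction that decreases $|\phi|$ shows that $|\phi|\ge\epsilon\rho/d$ throughout $B'_\rho$. Thus $\phi$ is not negligible.

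(j3) Take $\rho$ as in (j1). If $\rho\phi$ is not negligible, then ultimately $\phi>\rho'/\rho$ for some radius $\rho'$. On a sufficiently small ball, (j1) then gives $s\le\phi\le2s$ for a constant $s\in K$. If $s$ is moderate, the second alternative holds. If not, the first does. □

### 3.4 Proof of Proposition 3.1

Put $P_\tau=P_t/k^\dagger$, $A=\pi P_a$ and $A_0=\pi P_\tau+N\circ P$. For $a$ in a small ball,

$$\operatorname{Res}(P(a))=A(a)Da+A_0(a). \tag{3.5}$$

Monotonicity of $\partial f$ shows that tangent vectors $(Y,W,H)=P_a\beta$ satisfy $\langle Y,H\rangle\ge0$. On $V$ we also have $df(x)=\langle\xi,dx\rangle$. Differentiating once more gives, for any two tangent vectors at the same point,

$$\langle Y,H'\rangle=\langle Y',H\rangle. \tag{3.6}$$

**(s1) The least singular value $s$ of $A$ is ultimately at least a moderate constant $s_0\le1$.**

Suppose not. By (j3), $\rho_0s$ is negligible for some radius $\rho_0$. Choose definably an orthogonal projector $\Pi(a)$ of rank $2n-d+1$ with $\|\Pi A\|=s$. Decreasing $\rho_0$, we have $P_{aa},\Pi_a\preceq1/\rho_0$ on $B'_{\rho_0}$.

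Take $\rho_1$ with $\rho_1+D\rho_1\prec\rho_0$, fix $a_1\in B'_{\rho_1}$, and set
$$\phi=\Pi\,(A\,Da_1+A_0).$$
This function is $K$-definable. It is negligible, because
$$\phi(a)=\Pi\operatorname{Res}(P(a))+\Pi A\,D(a_1-a).$$

For $a\in B'_{\rho_1}$, we have $A\,Da_1+A_0\prec\rho_0$ and
$$P_{aa}Da_1+P_{a\tau}=D\big(P_a(a)\big)+P_{aa}D(a_1-a)\prec1.$$
Consequently, $\phi_a=\Pi\,\mathsf NP_a+o(1)$, where $\mathsf N(Y,W,H)=(Y-W,W+H)$.

The two components of $\mathsf N(Y,W,H)$ add up to $Y+H$. On tangent vectors, $|Y+H|^2\ge|Y|^2+|H|^2$. Hence $|\mathsf NP_a\beta|\ge c|\beta|$. The range of $\mathsf NP_a$ has dimension $d$, so it meets the range of $\Pi$ nontrivially. Thus $\|\phi_a\|\ge c/2$, contradicting (j2).

**(s2) A vector field on $V$.**

Let $A^+=(A^\top A)^{-1}A^\top$ and $X=-A^+A_0$. By (3.5), both
$$Da-X(a)=A^+\operatorname{Res}(P(a))\quad\text{and}\quad AX+A_0=(I-AA^+)\operatorname{Res}(P(a))$$
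are negligible.

Apply (j2) to $AX+A_0$, and use
$$P_{aa}X+P_{a\tau}=D(P_a(a))+P_{aa}(X-Da).$$
For every moderate $\epsilon$, we obtain ultimately

$$\big\|AX_a+\pi D(P_a(a))+(N\circ P)_a\big\|\le\epsilon. \tag{3.7}$$

In particular, $X_a\preceq1/s_0$, so (j1) controls the oscillation of $X_a$.

Take $\epsilon=\varepsilon_0s_0^2$, where $\varepsilon_0$ is a small real number to be fixed. Choose a ball $B'_{\rho_1}$ on which (3.7) holds and $X$ is regular, with the oscillation of $X_a$ at most $\epsilon$. Fix $a_1$ in this ball and put $J=X_a(a_1)$. On the ball,

$$|X(a)-X(a')-J(a-a')|\le\epsilon|a-a'|. \tag{3.8}$$

**(s3) A Lyapunov function for $J$.**

We construct a quadratic form $\mathcal Q$ with coefficients in $K$ such that, for small $t$ and every $C^1$ curve $\beta$,

$$cs_0^2|\beta|^2\le\mathcal Q(\beta)\le C|\beta|^2,\qquad D\mathcal Q(\beta)\le-c\mathcal Q(\beta)+C|\beta|\,|D\beta-J\beta|. \tag{3.9}$$

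The constants will not depend on $\varepsilon_0$. It suffices to treat $D\beta=J\beta$.

Put $(Y,W,H)=P_a(a_1)\beta$. By (3.6), $\langle Y,H'\rangle$ defines a positive semidefinite symmetric form on the subspace of all such $Y$. In a suitable orthonormal basis of $K^n$, therefore,
$$H_i=\lambda_iY_i,\quad\lambda_i\ge0\quad(i\le j),\qquad Y_i=0\quad(i>j).$$

Use these coordinates. Differentiating the basis introduces a matrix $\Sigma\prec1$. With $w=W+m\Sigma Y$, (3.7) gives
$$mDY=w-Y+O(\epsilon|\beta|),\qquad Dw=-w-H+o(|Y|+|w|)+O(\epsilon|\beta|).$$
In particular, $w_i=O(\epsilon|\beta|)$ for $i>j$. Define
$$\mathcal Q=|w|^2+\sum_{i\le j}m(1+\lambda_i)Y_i^2=|w|^2+m|Y|^2+m\langle Y,H\rangle.$$
Then $c|A(a_1)\beta|^2\le\mathcal Q\le C|\beta|^2$, which proves the first part of (3.9).

By (H2), $D(m(1+\lambda_i))\le o(1)$. Hence
$$\tfrac12D\mathcal Q\le-|w|^2+\langle Y,w\rangle-|Y|^2-\langle Y,H\rangle+o(|Y|^2+|w|^2)+C\epsilon|\beta|^2.$$
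Since $\epsilon|\beta|^2\le C\varepsilon_0\mathcal Q$, the second part follows for small $\varepsilon_0$.

**(s4) A trajectory lying in all the balls.**

Take a radius $\rho_2\prec s_0\rho_1$ and a point $a_2\in B'_{\rho_2}$ with $Da_2-X(a_2)\prec s_0\rho_2$. Consider real solutions of $Dy=X(t,y)$ in the tube $|y-a_2(t)|\le\rho_1(t)$. By transfer, (3.8) holds in this tube for small $t$.

Let $\rho\preceq\rho_2$, and let $a\in B'_\rho$ satisfy $Da-X(a)\prec s_0\rho$. Put $q=\mathcal Q(y-a)^{1/2}$. For small $\varepsilon_0$ and small $t$, (3.8) and (3.9) give $Dq\le-c(q-\rho)$ wherever $q>0$. Since $D\rho\ge0$ and $Dk=k$,

$$k^c\,(q-\rho)_+\quad\text{is nonincreasing for small }t. \tag{3.10}$$

First take $a=a_2$ and $\rho=\rho_2$, and start solutions at $a_2(t_i)$, where $t_i\downarrow0$. They satisfy $|y-a_2|\le C\rho_2/s_0\prec\rho_1$, so they remain in the tube up to a common positive time. A subsequence converges locally uniformly to a solution $y$ defined for all small $t>0$.

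For this $y$, and any $a,\rho$ as above, $q$ is bounded and $k\to0$. Thus (3.10) gives $|y-a|\le C\rho/s_0$ for small $t$.

Because $s_0$ is moderate, $y$ eventually lies within $\rho'$ of a point of $B'_{\rho'}$, for every radius $\rho'$. By Lemma 3.3(i2) and transfer, $y$ eventually avoids every $K$-definable set of dimension less than $d$. Lemma 2.2 gives $y\in K^d$. But then $P(y)\in G$ lies in all the balls, a contradiction. □

## 4 Uniqueness by a Lyapunov Analysis

Let $(z,\zeta)$ be given by Proposition 3.1, and let $x$ be any solution with the same data. The auxiliary notation of Section 3 is no longer in force. Put
$$y=x-z,\qquad B(t,y)=f(z+y)-f(z)-\langle\zeta,y\rangle\ge0,\qquad E=|\dot y|^2+B(t,y(t)).$$

**Proposition 4.1** *We have $E=0$, and hence $x=z$, for small $t$.*

We study the set
$$\mathcal U=\{a\in K:\ 0<a\prec1,\ E=O(a)\}.$$

**Lemma 4.1** *The set $\mathcal U$ is nonempty.*

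*Proof* See Appendix A.2. □

### 4.1 Moving Levels

We compare $E$ with levels $\ell(t)$ satisfying $\dot\ell=\psi(t,\ell)\ell$. Two settings are needed.

**(P)** We fix $a\in K$ with $0<a\prec1$, and take $\mathcal F=\{\{a\}\}$ and $\psi=a^\dagger$.

**(Q)** The family $\mathcal F$ consists of the intervals $(a_1,a_2)$ of $K$ with $a_2\in\mathcal U$ and $0\le a_1<\mathcal U$. A $K$-definable slope $\psi>0$ will be chosen in Section 4.3.

In this section, *ultimately* means on some $I\in\mathcal F$. By transfer, this amounts to all small $t$ and all $\ell\in I_t$.

Since $\mathcal U$ is closed under positive real multiples, it has no least element. So in both settings, every $K$-definable property of $\ell$ is ultimately true or ultimately false.

We write $g=O(1)$ if ultimately $|g|\le C$, and $g=o(1)$ if ultimately $|g|\le\varepsilon$ for each real $\varepsilon>0$. A *level curve* is a solution of $\dot\ell=\psi\ell$ in $I$. A prime denotes differentiation along level curves. In setting (Q), $g'=g_t+\psi\ell g_\ell$.

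Define
$$m=\frac{t\psi}{2+t\psi},\qquad T=t(1-m)=\frac{2m}\psi,\qquad Dg=Tg',\qquad \Phi(Y)=\frac{B(t,T\sqrt\ell\,Y)}\ell.$$

The set $\mathcal B=\{Y:\Phi(Y)+|Y|^2\le1\}$ is a convex body containing $0$. By John's theorem [12], we can choose definably $Y_0$ and $L=\mathsf Q\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ such that

$$Y_0+L\mathbb B\subset\mathcal B\subset Y_0+nL\mathbb B. \tag{4.1}$$

Here $\mathbb B$ is the unit ball, $\mathsf Q$ is orthogonal, and $1\ge\sigma_1\ge\dots\ge\sigma_n>0$.

We shall use three conditions:

**(S1)** If $g$ is $K$-definable and $g=O(1)$, then $g'=o(\psi)$, that is, $Dg=o(m)$.

**(S2)** $tm'=o(m)$.

**(S3)** Ultimately, $(\log\sigma_i)'\ge-\psi/4$ for every $i$.

All three hold in setting (P), by (H2). For (S2), note that $m$ is comparable to $\min(1,t\psi)$.

### 4.2 Exhibiting a Lyapunov Functional

Along a level curve, put
$$Y=\frac y{T\sqrt\ell},\qquad W=\frac{\dot y}{\sqrt\ell},\qquad H=\frac{T(\xi-\zeta)}{\sqrt\ell}\in\partial\Phi(Y),\qquad Z=|W|^2+\Phi(Y)+|Y|^2.$$

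**Lemma 4.2** *Assume (S1)–(S3). There is a constant $C_0$, depending only on $\alpha$, with the following property. For all reals $M\ge1$ and $\varepsilon>0$, there are $I\in\mathcal F$ and $t_*>0$ such that*

$$Z(t_2)\le C_0\Big(\frac{\ell(t_1)}{\ell(t_2)}\Big)^{1/4}Z(t_1)+\varepsilon \tag{4.2}$$

*along every level curve in $I$ on an interval $[t_1,t_2]\subset(0,t_*)$ where $\Phi(Y)+|Y|^2\le M$.*

*Proof* We may take $\varepsilon$ small. Constants in this proof depend only on $M,n,\alpha$.

**(s1) The normalized equations.** Put $k=1-tm'=1+o(m)$ and $\gamma=m+\alpha(1-m)\ge m$. Applying (S1) to $g=t$ gives $T=o(m)$, which controls the Lipschitz force. Apart from the singular measure,
$$DY=W-kY,\qquad DW=-\gamma W-H+o(m)(|Y|+|W|).$$
Therefore

$$D^2Y=-(1+\gamma)DY-\gamma Y-H+o(m)(|Y|+|DY|). \tag{4.3}$$

The chain rule gives $D[\Phi(Y)]=\langle H,DY\rangle+\Theta(Y,H)$, where
$$\Theta(Y,H)=\Big\langle H,\frac{\dot z}{\sqrt\ell}+kY\Big\rangle-\frac{T^2}{\sqrt\ell}\langle\dot\zeta,Y\rangle-2m\Phi(Y).$$
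This identity also holds along any regular definable selection $(Y,H)$ of the graph of $\partial\Phi$.

**(s2) Transport of the level sets.** Put $\Gamma=(DL)L^{-1}$. We claim that ultimately

$$\Theta(Y,H)+\langle H,\Gamma Y\rangle\le\varepsilon m(1+|L^\top H|) \tag{4.4}$$

for all $Y$ with $\Phi(Y)+|Y|^2\le M+1$ and all $H\in\partial\Phi(Y)$.

If not, choose definably a pair $(Y,H)$ violating (4.4). By convexity, $Y/(M+1)\in\mathcal B$, so (4.1) gives $L^{-1}Y=O(1)$. The left side of (4.4) equals
$$D[\Phi(Y)]-\langle L^\top H,D(L^{-1}Y)\rangle.$$
By (S1), this is $o(m)(1+|L^\top H|)$, a contradiction.

Next, $\Phi\le2\varepsilon m$ on $2\varepsilon m(Y_0+L\mathbb B)$. The subgradient inequality therefore gives
$$\langle H,Y-2\varepsilon mY_0\rangle\ge\Phi(Y)+2\varepsilon m|L^\top H|-2\varepsilon m.$$
For $U=\Gamma Y-\frac12Y+\varepsilon mY_0$, we conclude that

$$\Theta(Y,H)+\langle H,U\rangle\le-\tfrac12\Phi(Y)+2\varepsilon m. \tag{4.5}$$

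Every $\mathbf n\in N_\Omega(x)$ with $x\in\operatorname{dom}f$ is a horizon subgradient [19, Proposition 8.12]. This means that $\mathbf n=\lim\lambda_i\xi_i$, where $\lambda_i\downarrow0$, $\xi_i\in\partial f(x_i)$ and $(x_i,f(x_i))\to(x,f(x))$. Multiplying (4.5) by $\lambda_i$ and passing to the limit gives

$$\big\langle\mathbf n,\ \dot z/\sqrt\ell+kY+U\big\rangle\le0\qquad\text{if }\Phi(Y)+|Y|^2\le M. \tag{4.6}$$

**(s3) The energy.** Define
$$w=DY-U=\frac v{\sqrt\ell}-\Big(\frac{\dot z}{\sqrt\ell}+kY+U\Big),\qquad \mathcal E=\tfrac12|w|^2+\Phi(Y)+\Big(\frac18+\frac\gamma4\Big)|Y|^2.$$
By (2.2) and (4.6), the singular part of $d\mathcal E$ is nonpositive.

By (S1), $DL$ and $D^2L$ are $o(m)$. The vectors $L^{-1}Y$ and $L^{-1}Y_0$ are bounded. Thus $\Gamma Y$, $\Gamma Y_0$ and $(D\Gamma+\Gamma^2)Y=(D^2L)L^{-1}Y$ are all $o(m)$, even if $\Gamma$ is unbounded. It follows that
$$U=-\tfrac12Y+O(\varepsilon m),\qquad DU=(\Gamma-\tfrac12)w+\tfrac14Y+O(\varepsilon m).$$
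Substitution in (4.3) gives
$$Dw=-H-(\tfrac12+\gamma+\Gamma)w+(\tfrac14-\tfrac\gamma2)Y+O\big(\varepsilon m(1+|w|)\big).$$
Using (4.5), $DY=w+U$ and $D\gamma=o(m)$, we obtain
$$D\mathcal E\le-\tfrac12|w-\tfrac12Y|^2-\gamma|w|^2-\tfrac\gamma4|Y|^2-\langle\Gamma w,w\rangle-\tfrac12\Phi(Y)+C\varepsilon m(1+|w|^2).$$

The symmetric part of $\Gamma$ has eigenvalues $D\log\sigma_i$, which are at least $-m/2$ by (S3). For small $\varepsilon$, therefore,
$$D\mathcal E\le-\tfrac m2\mathcal E+C\varepsilon m.$$
Since $D\ell=2m\ell$, the function $\ell^{1/4}(\mathcal E-2C\varepsilon)$ is nonincreasing.

Finally, $w=W-\frac12Y+O(\varepsilon)$. So $\mathcal E$ and $Z$ are comparable, with factors depending only on $\alpha$ and additive errors $O(\varepsilon)$. Renaming $\varepsilon$ proves (4.2). □

**Corollary 4.1** *If $a\in\mathcal U$, then $Z(t)\to0$ in setting (P).*

*Proof* We have $(T\sqrt a)^{\boldsymbol\cdot}=k\sqrt a$, with $k\to1$. Integrating $\dot y=O(\sqrt a)$ therefore shows that $Y$ is bounded. Hence $Z$ is bounded. Let $t_1\to0$ in (4.2). □

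### 4.3 Choice of the Slope

**Lemma 4.3** *In setting (Q), there is a slope $\psi$ satisfying (S1)–(S3), such that $\psi(a)<a^\dagger$ for all $a$ in some $I\in\mathcal F$. If $\mathcal U$ contains all positive infinitesimals of $K$, we can take*

$$\psi=\frac9{10}\,a_0^\dagger\,\frac{\log\ell}{\log a_0},\qquad a_0\in\mathcal U. \tag{4.7}$$

*Proof* Every $I\in\mathcal F$ contains $[a/\lambda,a]$ whenever $a\in I\cap\mathcal U$ and $\lambda\ge1$ is real. The mean value theorem thus gives, for $K$-definable $g$ and real $\varkappa\ge0$,

$$|g(a)-g(a/\lambda)|\le C+\varkappa\log\lambda\ \text{ for all such }a,\lambda\quad\Longrightarrow\quad|\ell g_\ell|\le\varkappa+o(1). \tag{4.8}$$

In particular, $g=O(1)$ implies $\ell g_\ell=o(1)$. We also have, for $a\in I$,

$$g'(a)=\frac d{dt}g(a)-\big(a^\dagger-\psi(a)\big)(\ell g_\ell)(a). \tag{4.9}$$

**(s1) Two cases.** Call *Case B* the situation in which both of the following hold:

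- $\mathcal U$ is closed under squaring;
- $g_t=o(b^\dagger)$ for every $K$-definable $g=O(1)$ and every $b\in K$ with $0<b\prec1$.

Call the opposite situation *Case A*. In Case A, there is a $K$-definable $F$ such that $a^\dagger\sim F(a)$ for all $a$ in some $I$.

Indeed, if $a_0\in\mathcal U$ and $a_0^2\notin\mathcal U$, l'Hôpital's rule gives $F=a_0^\dagger\log\ell/\log a_0$ on $(a_0^2,a_0)$. If instead $g=O(1)$ and ultimately $|g_t|\ge\varepsilon b^\dagger$, then (H2) gives
$$g_t(a)+a^\dagger(\ell g_\ell)(a)\prec b^\dagger,$$
and we take $F=-g_t/(\ell g_\ell)$.

If $\mathcal U$ contains all positive infinitesimals, we are in Case B. To see this, let $g=O(1)$ and $g_0(t)=\lim_{\ell\to0}g(t,\ell)$. Then $g_0\in K$ is bounded. Suppose that ultimately $\pm(g_t-\dot g_0)\ge\varepsilon b^\dagger$. Integrating over a compact time interval at fixed $\ell$, and letting $\ell\to0$, gives a contradiction. Hence $g_t=\dot g_0+o(b^\dagger)=o(b^\dagger)$.

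In Case A, set $\psi=\frac9{10}F$. In Case B, use (4.7) and put $b_0=1/|\log a_0|$, so that $\psi=\frac9{10}|\log\ell|\,b_0^\dagger$.

The inequality $\psi(a)<a^\dagger$ is clear in Case A. In Case B, it follows for $a<a_0$ from (H2), applied to $\log(\log a_0/\log a)\le0$ and $b_0$.

In both cases, $\psi(a/\lambda)\sim\psi(a)$. So (4.8) gives $\ell\psi_\ell=o(\psi)$.

**(s2) Conditions (S1) and (S2).** In Case A, (S1) follows from (4.9), (4.8) and (H2).

In Case B, each interval of $\mathcal F$ contains intervals $[a^N,a]$ with $N$ arbitrarily large. Thus $g=O(1)$ implies $\ell g_\ell=o(1/|\log\ell|)$. Together with $g_t=o(b_0^\dagger)$, this gives the stronger estimate

$$g=O(1)\quad\Longrightarrow\quad g'=o(\psi/|\log\ell|). \tag{4.10}$$

For (S2), observe that
$$t\psi\,\ell m_\ell=2m^2\,\ell\psi_\ell/\psi=o(m).$$
In Case A, use (4.9) and $\frac d{dt}m(a)\prec\min(a^\dagger,1/t)$. In Case B, use $m_t=o(\min(b_0^\dagger,1/t))$.

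**(s3) Condition (S3).** Put $g=\log\sigma_i\le0$. We have
$$T\sqrt\ell\,\mathcal B=\{y:\ B(t,y)+|y|^2/T^2\le\ell\},\qquad T(a/\lambda)\sim T(a).$$
By convexity, the body $\mathcal B$ at level $a$ lies between $\frac14\lambda^{-1/2}$ and $4\lambda^{1/2}$ times the body at level $a/\lambda$. By (4.1), the ordered semiaxes obey the same comparison, up to a factor depending on $n$. Thus (4.8) gives $|\ell g_\ell|\le1$ ultimately.

Moreover, (H2) gives $\frac d{dt}g(a)\ge-o(b^\dagger)$ for every positive infinitesimal $b$.

In Case A, (4.9) now yields $g'\ge-(\frac19+o(1))\psi$. In Case B, if ultimately $g_\ell\le0$, it yields $g'\ge-o(\psi)$.

It remains to treat Case B when $0\le\ell g_\ell\le1$ on some $I$. Fix $a_3\in I\cap\mathcal U$. For $\ell\in I$ below $a_3$, we can write
$$g=g(a_3)+\phi\log\ell,\qquad0\le\phi\le1.$$
By (4.10),
$$g'=\frac d{dt}g(a_3)+\phi\psi+\phi'\log\ell\ge-o(\psi).$$
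This proves (S3) in every case. □

### 4.4 Proof of Proposition 4.1

Apply Lemma 4.2 in setting (Q), with $M=2$ and $\varepsilon=1/2$. Shrink the resulting interval $I=(a_1,a_2)$ so that $\psi$ is regular and $\psi(a)<a^\dagger$ on it. Fix $\bar a\in I\cap\mathcal U$.

On the curve $\ell=\bar a(t)$, the quantity $T$ is at least its value in setting (P). By Corollary 4.1, we may decrease $t_*$ so that $Z\le1/(2C_0+2)$ on this curve for $t<t_*$.

Consider a level curve that starts on $\bar a$ and remains in $I$ up to a time $t_2<t_*$. The function $\Phi(Y)+|Y|^2$ is continuous, and (4.2) keeps it below $1$ as long as it is at most $2$. Hence

$$E(t_2)\le\ell(t_2). \tag{4.11}$$

Suppose that some positive infinitesimal is not in $\mathcal U$. We may then take $a_1>0$, so that $a=2a_1\in I\setminus\mathcal U$. For small $t_2$, follow the level curve through $(t_2,a(t_2))$ backward in time.

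Since $\psi(a)<a^\dagger$, this curve stays above $a$. If it stayed below $\bar a$ down to time zero, Lemma 2.2 would make it an element of $I$ with $\ell^\dagger=\psi(\ell)$, which is impossible. So it meets $\bar a$, and (4.11) gives $E(t_2)\le a(t_2)$. This contradicts $a\notin\mathcal U$.

Thus $\mathcal U$ contains all positive infinitesimals, $a_1=0$, and $\psi$ can be taken as in (4.7). The level curves are then
$$\ell(t)=\exp\big(-\lambda|\log a_0(t)|^{9/10}\big),\qquad\lambda>0.$$
Fix $t_2<t_*$. For large $\lambda$, this curve is below $\bar a$ at $t_2$. As before, it meets $\bar a$ at an earlier positive time. Letting $\lambda\to\infty$ in (4.11) gives $E(t_2)=0$. □

## 5 Main Results and Discrete Counterparts

### 5.1 Global Well-Posedness and Non-Oscillation

**Theorem 5.1** *Assume (CF), (CH) and (CD), and let $e\in[0,1]$. Then (1.1) has exactly one solution on $[t_0,\infty)$ in the sense of Definition 2.1.*

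*Every $t_1\ge t_0$ is the left endpoint of an open interval on which $x$ is $C^2$, $\mu=0$, and $\xi$ has a continuous representative. For each definable $S\subset\mathbb R\times\mathcal H^3$, the relation*
$$(t,x(t),\dot x(t),\xi(t))\in S$$
*either holds for all $t>t_1$ close enough to $t_1$, or fails for all such $t$.*

*Proof* Propositions 3.1 and 4.1 give local existence, local uniqueness and the stated behavior from every admissible state. Two solutions that agree before a time also have the same position and, by (2.1b), the same right velocity at that time. This gives uniqueness on any interval.

Suppose that the maximal solution stops at $t^*<\infty$. By (2.2), an affine minorant of $f$ and Gronwall's lemma, the quantities $x$, $v$ and $f(x)$ are bounded.

Choose a closed ball of center $q$ and radius $\delta$ in the interior of $\operatorname{dom}f$. Then
$$\delta|\xi|\le\langle\xi,x-q\rangle+C,\qquad\delta\le\langle\mathbf n,x-q\rangle.$$
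Multiply (2.1a) by $x-q$ and integrate by parts. This shows that $\xi$ is integrable and $\mu$ is finite up to $t^*$.

Thus $v(t^{*-})$ exists, and $x(t^*)\in\operatorname{dom}f$ by lower semicontinuity. The velocity prescribed by (2.1b) equals
$$(1+e)\operatorname{proj}_{T_\Omega(x(t^*))}v(t^{*-})-e\,v(t^{*-}).$$
It belongs to $T_\Omega(x(t^*))$, because $-v(t^{*-})$ does. The solution therefore extends, a contradiction. □

**Theorem 5.2** *Let $S$ be definable. In each of the following cases, the times in a bounded interval at which the indicated curve lies in $S$ form a finite union of points and intervals.*

**(i1)** *The curve $(t,x,\dot x,\xi)$ of Theorem 5.1, when $f$ is finite. In this case $x$ is $C^2$ outside a locally finite set of times, and we take $\xi$ continuous outside that set.*

**(i2)** *The curve $(t,u)$, where $\dot u=X(t,u)$ on $[t_0,\infty)$. Here $X$ is continuous, definable on balls, and Lipschitz in $u$ uniformly for bounded $t$.*

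**(i3)** *The curve $(t,x,\xi,y)$ solving (1.2) on $[0,\infty)$. Here $f$ is any proper convex l.s.c. function definable on balls, and $\theta,\omega,\sigma$ are definable on bounded intervals.*

*Proof* For (i1), there are no impacts. Reversing time near any $t_1>t_0$ gives another problem of the same type, with the damping included in $h$. Theorem 5.1 thus applies on both sides of $t_1$, and compactness finishes the proof.

For (i2), apply (i1) to a primitive of $u$, with $f=0$, $\alpha=0$ and $h(t,x,v)=X(t,v)$.

For (i3), put $p=x+\sigma\xi$. Then $x=\operatorname{prox}_{\sigma f}p$ and $\xi=(p-x)/\sigma$. The equation for $(p,y)$ satisfies the hypotheses of (i2), and these formulas are definable on bounded sets. □

**Remark 5.1** Let $h=0$, $t_0=0$, $\alpha\ge3$ and $x^*\in\operatorname{argmin}f$. By Lemma 2.1 and $\langle\mathbf n,x-x^*\rangle\ge0$, the functional of [24],
$$t^2(f(x)-\min f)+\tfrac12|(\alpha-1)(x-x^*)+tv|^2,$$
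is nonincreasing. So the unique solution keeps the accelerated rate
$$f(x(t))-\min f\le\frac{(\alpha-1)^2|x_0-x^*|^2}{2t^2}.$$

**Remark 5.2** Definability cannot be replaced by smoothness of the force [8, 22]. Convexity cannot be dropped: for $f(x)=-|x|^{3/2}$, a particle at rest at $0$ may stay or leave. Finiteness of $f$ cannot be dropped from (i1), since the impacts of a bouncing ball with $0<e<1$ accumulate from the left. We make no claim about oscillation as $t\to\infty$.

### 5.2 Singular and Discrete Limits

**Theorem 5.3** *Let $f$ be finite and satisfy (CF). Let $\alpha>1$, and let $x$ solve (1.1) with $h=0$, $t_0=0$ and $v_0=0$. The following approximations converge to $x$, uniformly on bounded time intervals.*

**(i1)** *As $\kappa\to\infty$, the first component $x_\kappa$ of the solution of (1.2) with $x_\kappa(0)=y(0)=x_0$, a fixed $\xi(0)\in\partial f(x_0)$, and*
$$\sigma=\kappa^{-2},\qquad\theta=\kappa-\frac{\alpha\kappa}{\kappa t+\alpha+1},\qquad\omega=\kappa-\frac\kappa{\kappa t+2}.$$

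**(i2)** *As $\tau\to0$, the curves $t\mapsto x_{\lfloor t/\tau\rfloor}$ generated by the following variant of FISTA [6]:*
$$x_{-1}=x_0,\qquad u_j=x_j+\frac j{j+\alpha}(x_j-x_{j-1}),\qquad x_{j+1}=\operatorname{prox}_{\tau^2f_1}\big(u_j-\tau^2\nabla f_2(u_j)\big).$$
*Here $f=f_1+f_2$, with $f_1,f_2$ convex and $f_2$ of class $C^1$.*

The coefficients in (i1) are those of [17, (1.5)] with $\delta=0$, $\vartheta=1$, $\nu(t)=t+2/\kappa$ and $e_*=(\alpha-1)/\kappa$.

*Proof* Fix $t_1>0$ and a ball containing $x([0,t_1])$ in its interior. Stop each approximation at $t_1$ or at its first exit from this ball.

In (i1), put $P=\kappa(x_\kappa+\sigma\xi-y)$. Then $\dot y=P-\xi/\kappa$, $P(0)\to0$, and
$$\dot P+\frac{\alpha\kappa}{\kappa t+\alpha+1}P+\Big(1-\frac1{\kappa t+2}-\frac\alpha{\kappa t+\alpha+1}\Big)\xi=0.$$

In (i2), put $P_j=(x_j-x_{j-1})/\tau$. Then
$$P_{j+1}=-\tau\sum_{i\le j}\Big(\prod_{l=i+1}^j\frac l{l+\alpha}\Big)\xi_i,\qquad\xi_i\in\partial f_1(x_{i+1})+\nabla f_2(u_i).$$

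In both cases, the forces and the quantities $P$ stay uniformly bounded until the stopping time. The kernels expressing $P$ through the past forces are bounded and converge to $(s/t)^\alpha$.

Along a subsequence, the stopping times converge, the forces converge weakly-$*$ to some $\tilde\xi$, and the positions converge uniformly to a curve $\tilde x$ satisfying
$$\tilde x(0)=x_0,\qquad\dot{\tilde x}(t)=-\int_0^t(s/t)^\alpha\,\tilde\xi(s)\,ds.$$
Passing to the limit in the integrated subgradient inequalities gives $\tilde\xi\in\partial f(\tilde x)$ a.e.

By Theorem 5.1, $\tilde x=x$. This excludes an exit from the ball and identifies every subsequential limit. □

## A Appendix

### A.1 Proof of Lemma 3.1

If $\alpha>0$, take the constant pair $(x_0,\zeta)$ with $\zeta\in\partial f(x_0)$. Suppose now that $\alpha=0$, and define
$$\chi(t,\rho)=\inf\{|\zeta|:\ \zeta\in\partial f(z),\ |z-x_0-tv_0|\le\rho t\}.$$
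This function is definable and nonincreasing in $\rho$.

We first show that $\chi(\cdot,\rho)$ is integrable at $0$ for every real $\rho>0$. Choose $u$ with $|u-v_0|\le\rho$, and $\delta>0$ such that $x_0+\delta u$ is interior to $\operatorname{dom}f$. Let $z=x_0+tu$, and select $\zeta\in\partial f(z)$ in $K^n$. Testing the subgradient inequality on a ball around $x_0+\delta u$ gives
$$c|\zeta|+(\delta-t)\langle\zeta,u\rangle\le C.$$
The term $\langle\zeta,u\rangle=\frac d{dt}f(z)$ is integrable, because $f(z)\in K$ is bounded. So $\zeta$ is integrable.

Next we find an infinitesimal $\rho\in K$ for which $\chi(t,\rho(t))$ is integrable. By o-minimality, $\chi$ is finite and regular on some interval $[a,\varepsilon_0]$ of $K$, with $0<a\prec1$ and $\varepsilon_0>0$ real. If $\chi(t,a)\le\dot a$, take $\rho=a$.

Otherwise, solve $\dot\rho_i=\chi(t,\rho_i)$ with $\rho_i(t_i)=a(t_i)$, where $t_i\downarrow0$. For every real $\varepsilon\in(0,\varepsilon_0)$, comparison gives
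$$a(t)\le\rho_i(t)\le\varepsilon+\int_0^t\chi(s,\varepsilon)\,ds$$
for large $i$ and small $t\ge t_i$. A subsequence converges to a solution $\rho$ with $\rho(0^+)=0$. It belongs to $K$ by Lemma 2.2, and $\chi(t,\rho)=\dot\rho$ is integrable.

Finally, select $(z,\zeta)\in K^{2n}$ in the graph with $|z-x_0-tv_0|\le\rho t$ and $|\zeta|\le\chi(t,\rho)+1$. Then $\dot z\to v_0$, so $\ddot z$ is integrable. Hence so is the residual. □

### A.2 Proof of Lemma 4.1

By (2.2),
$$\tfrac12|v-v_0|^2+f(x)-f(x_0)\le Ct+\langle v_0-v,v_0\rangle. \tag{A.1}$$
The last term vanishes if $\alpha>0$. If $\alpha=0$, define
$$\omega_0(t)=\inf_{\delta>0,\ q\in\operatorname{dom}f}\Big\{\Big|\frac{q-x_0}\delta-v_0\Big|+\frac t\delta(1+|f(q)|)\Big\}.$$
This germ belongs to $K$, and tends to zero because $v_0\in T_\Omega(x_0)$.

For $s\le t$, we have
$$|x(s)-x_0|\le Ct,\qquad\langle\xi,q-x\rangle\le|f(q)|+C,\qquad\langle\mathbf n,q-x\rangle\le0.$$
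Integrate (2.1a) against $v_0$, use the integrability of $\xi$ and the finiteness of $\mu$, and optimize over $q,\delta$. This gives $\langle v_0-v,v_0\rangle\le C(t+\omega_0)$.

Since $|y|\le Ct$, (A.1) implies
$$E\le C\big(t+\omega_0+|\dot z-v_0|^2+|f(z)-f(x_0)|+t|\zeta|\big),$$
where we put $\omega_0=0$ if $\alpha>0$. The right side belongs to $K$. It tends to zero by Lemma 2.1 applied to $z$, and because an integrable element of $K$ is $o(1/t)$. □
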